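\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weighted sampling on a finite set: the models in which Maximum
Likelihood does not depend on the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weighted sampling, Maximum Likelihood minimizes a divergence determined
by the law of the weights. We classify the models in which this law is
irrelevant. The sample space is finite, and a model is any relatively closed
set of positive probability vectors, convex or not. Suppose that two regular
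weight laws, whose variance functions have a strictly monotone ratio, give a
common estimate for all positive data. If the model is compact, or if one of
the two divergence functions is superlinear, then all divergences give a common
estimate. The models with this last property are in bijection with an explicit
class of piecewise affine functions. They are finite unions of convex
polyhedral sets, and the finite ones are exactly the flag matroids. The
monotonicity assumption cannot be omitted.
\end{abstract}

\section{Motivation and context}

Broniatowski and Cao \cite{BC} attach a Maximum Likelihood estimator to a
weighted sampling scheme. When the observations receive i.i.d.\ weights
distributed as $W$, the large deviations of the weighted empirical measure are
governed by a divergence $\phi^W$, and the likelihood principle prescribes
minimizing $\phi^W$ over the model. Poisson weights give the usual likelihood,
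exponential weights the reversed Kullback-Leibler criterion, and Gaussian
weights Pearson's $\chi^2$. One therefore expects the estimate to change with
the weights. This paper asks for which models it does not, and whether two
weight laws can agree on a model while a third one disagrees. We work on a
finite sample space, and call a model \emph{weight-free} when, for all data, one
of its elements minimizes every divergence.

The convex weight-free models are classical. They are the cores of submodular
capacities, also called base polytopes; see Huber and Strassen \cite{HS} and
Fujishige \cite{F80}. Characterizations of base polyhedra by simultaneous
minimization are given by Kirisits, Setterqvist and Scherzer \cite{KSS},
building on work of Kruglyak and Setterqvist, and by Schoot Uiterkamp \cite{SU}.
These characterizations assume that a whole class of convex criteria has a
common minimizer. Statistical models, however, are seldom convex. Without
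convexity the estimate jumps from one part of the model to another, and the
jumps of different criteria have to be compared. We know of no earlier
classification in this generality. The discussion has three steps.

We first show that two sampling schemes decide for all others (Theorem
\ref{two}). The two divergence functions must be smooth, with a strictly
monotone ratio of second derivatives, and a compactness condition must hold.
For instance, if the usual MLE is a minimum Hellinger estimate for every sample
without empty cells, then it minimizes every divergence. No regularity of the
model is assumed. The main point is that, outside a negligible set of data, the
estimate can only jump between distributions which no divergence separates.

We then describe all weight-free models (Theorem \ref{class}). They correspond
bijectively to piecewise affine functions which fold in one of two ways. Folds
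of the first kind alone produce base polytopes. Folds of the second kind produce
nonconvex models, such as the set of distributions which put mass at least $0.9$
on some three points.

Finally we turn to special models. A full exponential family is weight-free only
if it is saturated or reduced to a point. A finite model is weight-free if and
only if it is a flag matroid (Theorem \ref{finite}). An example with inverse
Gaussian weights shows that, in Theorem \ref{two}, it is not enough for the two
weight laws to be distinct.

\subsection{Notation}

\subsubsection{Divergences}

Let $S=\{1,\dots,k\}$ with $k\ge2$. Let $\cO=(0,\infty)^k$, and let
$\Delta\subset\cO$ be the set of positive probability vectors. We write
$x(A)=\sum_{j\in A}x_j$. Functions, products and ratios of vectors act
coordinatewise. For $Q\in\cO$, $P\in\Delta$ and $f:(0,\infty)\to\R$, put
\[
D_f(Q,P)=\sum_jp_jf(y_j),\qquad y=Q/P .
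\]
This is a \emph{divergence} when $f$ is convex. Adding an affine function to $f$
does not change the minimizers in $P$. As in \cite{BC}, let
$f^{\#}(u)=uf'(u)-f(u)$. The gradient of $D_f$ in $P$ is $-f^{\#}(y)$.

A function $\varphi$ is \emph{regular} if it is $C^3$ on $(0,\infty)$ and
$\varphi''>0$. Two regular functions $\varphi,\psi$ are \emph{comparable} if
$\psi''/\varphi''$ is strictly monotone. The power divergence functions satisfy
$\varphi_\gamma''(u)=u^{\gamma-2}$, so any two distinct ones are comparable. The
usual likelihood corresponds to $\varphi_1(u)=u\log u-u+1$.

\subsubsection{Weights}

A weight is a random variable $W$ with mean and variance $1$ such that
$M(t)=\log Ee^{tW}$ is finite near $0$. Put $\varphi^W(u)=\sup_t\{tu-M(t)\}$ and
$\phi^W=D_{\varphi^W}$. We call $W$ \emph{regular} if $M'$ takes every positive
value in the interior of the domain of $M$. Then $\varphi^W$ is regular and
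$(\varphi^W)''=1/V$, where $V=M''\circ(M')^{-1}$ is the variance function. Two
regular weights thus give comparable functions exactly when the ratio of their
variance functions is strictly monotone on $(0,\infty)$.

\subsubsection{Models and estimators}

A \emph{model} is a nonempty set $\cP\subset\Delta$ which is closed in $\Delta$.
The data are a vector $Q\in\cO$, which stands for the weighted empirical measure
$n^{-1}\sum_iW_i\delta_{x_i}$ and need not have mass $1$. A Maximum Likelihood
estimate under the weights $W$ is a minimizer of $\phi^W(Q,\cdot)$ over $\cP$.
Thus we evaluate the large deviation rate itself at the data, as in
\cite[Section 2.1]{BC} and \cite[Section 3.2]{B21}. The dual criterion of
\cite[Section 3.3]{BC} and \cite{B14}, in which a supremum is restricted to the
model, is a different one and is not studied here.

We call $P\in\cP$ \emph{universal at $Q$} if it minimizes $D_f(Q,\cdot)$ over
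$\cP$ for every convex $f$. The model is \emph{weight-free} if it has a
universal element at every $Q\in\cO$. Define
\[
G_P(x)=\sum_j(x_j-p_j)_+,\qquad G_{\cP}(x)=\inf_{P\in\cP}G_P(x),\qquad x\in\cO .
\]
We call $G_\cP$ the \emph{excess function} of the model. Its zero set in
$\Delta$ is $\cP$. For convex $f$, Taylor's formula gives
\begin{equation}\label{taylor}
D_f(Q,P')-D_f(Q,P)=\int_0^\infty\big[G_{P'}(Q/u)-G_P(Q/u)\big]\,u\,df'(u).
\end{equation}
Since $G_P(\lambda Q)$ is itself a divergence, $P$ is universal at $Q$ if and
only if
\begin{equation}\label{univ}
G_P(\lambda Q)=G_\cP(\lambda Q)\quad\text{for all }\lambda>0 .
\end{equation}
By (\ref{taylor}), in a weight-free model every minimizer of a regular
divergence is universal.

Two vectors $P,P'\in\Delta$, with ratios $y=Q/P$ and $y'=Q/P'$, are
\emph{equivalent at $Q$} if
\[
\sum_jq_j\delta_{y_j}=\sum_jq_j\delta_{y_j'} .
\]
In that case $D_f(Q,P)=D_f(Q,P')$ for every $f$. Differentiating (\ref{univ}) in
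$\lambda$ shows that two universal elements at $Q$ are equivalent.

\section{Maximum likelihood under two sampling schemes}\label{sec2}

In this section $\varphi$ and $\psi$ are comparable regular functions, and we
assume:
\begin{itemize}
\item[(C)] either $\cP$ is compact, or $\varphi(u)/u\to\infty$ as $u\to\infty$;
\item[(A)] for every $Q$ in a dense subset of $\cO$, the set $\Gamma(Q)$ of
common minimizers of $D_\varphi(Q,\cdot)$ and $D_\psi(Q,\cdot)$ over $\cP$ is
nonempty.
\end{itemize}
Poisson weights satisfy (C) for every model. In the second case of (C),
$D_\varphi(Q,P)\to\infty$ as $\min_jp_j\to0$, locally uniformly in $Q$. So in
both cases the minimizers of $D_\varphi(Q,\cdot)$ exist, and they stay in a
compact subset of $\cP$ when $Q$ stays in a compact subset of $\cO$. Hence
$\Gamma$ has a closed graph, which is compact above compact sets, and
$\Gamma(Q)\neq\emptyset$ for \emph{every} $Q$. By Jensen's inequality, if
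$P\in\cP$ and $s>0$, then $P$ is the only minimizer at $Q=sP$ of any regular
divergence.

\subsection{Local form of a common estimate}

For $P\in\cP$, let $N(P)$ be the cone of proximal normals, that is, of vectors
$n\in\R^k$ such that, for some $K$,
\begin{equation}\label{prox}
\ip{n}{P'-P}\le K|P'-P|^2\quad\text{for all }P'\in\cP .
\end{equation}
It is a convex cone which contains the constant vectors. It suffices to check
(\ref{prox}) for $P'$ near $P$. Hence, if $P$ minimizes $D_f(Q,\cdot)$ with $f$
regular, a second order expansion gives
\begin{equation}\label{normal}
f^{\#}(Q/P)\in N(P).
\end{equation}
Note that $(f^{\#})'(u)=uf''(u)>0$.

\begin{lem}\label{algebra}
For every $P\in\cP$ there is a partition $\pi(P)$ of $S$ such that $N(P)$ spans
the space of vectors which are constant on the blocks of $\pi(P)$. If
$P\in\Gamma(Q)$, then
\begin{equation}\label{jeffrey}
p_j=P(B)\,\frac{q_j}{Q(B)}\qquad\text{for }j\in B\in\pi(P).
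\end{equation}
\end{lem}

\begin{proof}
The function $g=\psi^{\#}\circ(\varphi^{\#})^{-1}$ is $C^2$, and
$g'\circ\varphi^{\#}=\psi''/\varphi''$ is not constant. Choose
$b=\varphi^{\#}(s)$ with $g''(b)\ne0$. Let $n$ satisfy (\ref{prox}). For small
$t\ge0$ define $Q_t$ by $\varphi^{\#}(Q_t/P)=b+tn$.

Since $Q_0=sP$, the minimizers of $D_\varphi(Q_t,\cdot)$ tend to $P$ as $t\to0$.
The Hessian of $D_\varphi$ in $P$ is diagonal, with entries
$y_j^2\varphi''(y_j)/p_j>0$. So there is $c>0$ such that, for small $t$ and for
$P'\in\cP$ in a fixed neighborhood of $P$,
\[
D_\varphi(Q_t,P')-D_\varphi(Q_t,P)\ge-t\ip{n}{P'-P}+c|P'-P|^2\ge(c-tK)|P'-P|^2 .
\]
For small $t$, therefore, $P$ is the only minimizer of $D_\varphi(Q_t,\cdot)$.
By (A) it also minimizes $D_\psi(Q_t,\cdot)$, and (\ref{normal}) gives
$g(b+tn)\in N(P)$.

Let $L$ be the span of $N(P)$. The vector $t^{-2}[g(b+tn)-g(b)-tg'(b)n]$ lies in
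$L$ and tends to $g''(b)n^2/2$. Thus $n^2\in L$. Applying this to $n$, $n'$ and
$n+n'$ gives $nn'\in L$ for all $n,n'\in N(P)$. Hence $L$ is a unital subalgebra
of $\R^k$, and such an algebra consists of the vectors constant on the blocks of
a partition. If $P\in\Gamma(Q)$, then $Q/P$ is constant on these blocks by
(\ref{normal}), which is (\ref{jeffrey}).
\end{proof}

Formula (\ref{jeffrey}) is Jeffrey's rule of conditioning; see \cite{DZ} for its
relation to divergences. We show next that the masses $P(B)$ do not move to
first order. A \emph{chart} consists of a compact set $E\subset\cO$, a partition
$\pi$, and a continuous map $P_E$ on $E$ such that $P_E(Q)\in\Gamma(Q)$, formula
(\ref{jeffrey}) holds with the partition $\pi$, and, for some constant $C$,
\begin{equation}\label{flat}
|P_E(\tilde Q)(B)-P_E(Q)(B)|\le C|\tilde Q-Q|^2\qquad(Q,\tilde Q\in E,\ B\in\pi).
\end{equation}

\begin{lem}\label{charts}
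The graph of $\Gamma$ is the union of the graphs of countably many charts.
\end{lem}

\begin{proof}
Let $P\in\Gamma(Q)$ and $\pi=\pi(P)$. The convex set $N(P)$ has nonempty
interior in its span. So there are a rational vector $n$, a rational $\delta>0$
and an integer $K\ge1$ such that all the vectors $n\pm\delta1_B$, $B\in\pi$,
satisfy (\ref{prox}). Sort the pairs $(Q,P)$ into countably many classes
according to $(\pi,n,\delta,K)$, to an integer $r$ with $Q\in[1/r,r]^k$, and to
a rational cube containing $P$ of diameter at most $\delta/(2kK)$.

Let $(Q,P)$ and $(\tilde Q,\tilde P)$ be in the same class. Add (\ref{prox}) for
$n\pm\delta1_B$ at $P$ and for $n\mp\delta1_B$ at $\tilde P$. This gives
\begin{equation}\label{holder}
|\tilde P(B)-P(B)|\le\frac K\delta|\tilde P-P|^2\le\frac1{2k}|\tilde P-P| .
\end{equation}
By (\ref{jeffrey}),
$|\tilde P-P|\le\sum_B|\tilde P(B)-P(B)|+C_r|\tilde Q-Q|$ for a constant $C_r$.
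Hence $|\tilde P-P|\le2C_r|\tilde Q-Q|$, and the first inequality in
(\ref{holder}) yields (\ref{flat}). The closure of the class is a compact subset
of the graph of $\Gamma$, so it is the graph of a chart.
\end{proof}

In a chart put $P=P_E(Q)$, $\tilde P=P_E(\tilde Q)$, $y=Q/P$,
$\tilde y=\tilde Q/\tilde P$ and $v=\tilde Q-Q$. We have
$D_f(Q,P)=\sum_BP(B)f(Q(B)/P(B))$. So (\ref{flat}) gives, for every $f$ of class
$C^2$, as $\tilde Q\to Q$ in $E$,
\begin{align}
\tilde y_j&=y_j+v(B)/P(B)+O(|v|^2)\qquad(j\in B\in\pi),\label{expy}\\
D_f(\tilde Q,\tilde P)&=D_f(Q,P)+\ip{f'(y)}{v}+O(|v|^2).\label{expD}
\end{align}

\subsection{From two divergences to all divergences}

Several charts may lie above the same $Q$, and the estimate may jump there. The
following lemma controls the jumps. It is proved in Section \ref{proof}.

\begin{lem}\label{ties}
Let $Z$ be the set of those $Q\in\cO$ for which $\Gamma(Q)$ contains two
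elements that are not equivalent at $Q$. Then $Z$ has zero $(k-1)$-dimensional
Hausdorff measure.
\end{lem}

To pass from one chart to another we use a standard Baire category argument.

\begin{lem}\label{dini}
Let $u$ be continuous on $[0,1]$, and let countably many closed sets $T_m$ cover
$[0,1]$. Assume that, for each $m$ and each $t\in T_m$, we have
$u(t')\le u(t)+o(t'-t)$ as $t'\downarrow t$ in $T_m$. Then $u$ is nonincreasing.
\end{lem}

\begin{proof}
Let $X$ be the closed set of points having no neighborhood on which $u$ is
nonincreasing. If $X\neq\emptyset$, Baire's theorem gives a relatively open
interval $I$ and an index $m$ with $\emptyset\ne X\cap I\subset T_m$. For
$t\in X\cap I$ and $t'>t$ in $I$, let $t''$ be the last point of $X$ in
$[t,t']$. Then $u(t')\le u(t'')\le u(t)+o(t'-t)$. So the upper right Dini
derivative of $u$ is nonpositive throughout $I$. Hence $u$ is nonincreasing on
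$I$, which contradicts $X\cap I\ne\emptyset$.
\end{proof}

\begin{theo}\label{two}
Let $\varphi,\psi$ be comparable regular functions, and let $\cP$ be a model
satisfying {\rm(C)}. Then {\rm(A)} holds if and only if $\cP$ is weight-free.
\end{theo}

\begin{proof}
A weight-free model clearly satisfies (A). Assume (A), and fix $Q\notin Z$,
$P\in\Gamma(Q)$, $P'\in\cP$ and $\lambda>0$. We prove that
$G_P(\lambda Q)\le G_{P'}(\lambda Q)$. Put $v=Q-P'/\lambda$. If $v=0$ then
$P=P'$, so assume $v\ne0$.

Let $f$ be $C^2$, with $f(1/\lambda)=0$ and $0\le f'\le\lambda$. For
$x\in\cO\setminus Z$, let $F(x)$ be the common value of $D_f(x,\cdot)$ on
$\Gamma(x)$. The function $F$ is continuous on $\cO\setminus Z$, and
$F(P'/\lambda)=f(1/\lambda)=0$.

By Lemma \ref{ties}, the projection of $Z$ on $v^\perp$ is Lebesgue negligible.
So there are arbitrarily small vectors $\varepsilon$ such that the segment
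$Q_t=P'/\lambda+\varepsilon+tv$, $0\le t\le1$, avoids $Z$. By (\ref{expD}), the
derivative of $F(Q_t)$ along each chart is
\[
\ip{f'(y)}{v}\le\lambda\sum_j(v_j)_+=G_{P'}(\lambda Q).
\]
Lemmas \ref{charts} and \ref{dini} give $F(Q_1)-F(Q_0)\le G_{P'}(\lambda Q)$.
Letting $\varepsilon\to0$, we get $D_f(Q,P)\le G_{P'}(\lambda Q)$. Now let
$f(u)$ tend to $(\lambda u-1)_+$. This proves the claim, so $P$ is universal at
$Q$.

For $Q\in Z$, take $Q_n\to Q$ outside $Z$. Any limit point of elements of
$\Gamma(Q_n)$ belongs to $\cP$ and is universal at $Q$.
\end{proof}

The minimizers of a power divergence do not change when $Q$ is multiplied by a
constant, and the positive multiples of empirical measures are dense in $\cO$.
The theorem therefore has a consequence for ordinary sampling.

\begin{cor}
Let $\cP$ be any model and let $\gamma\ne1$. Suppose that, for every sample
without empty cells, some usual MLE is a minimum $\varphi_\gamma$-divergence
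estimate. Then $\cP$ is weight-free.
\end{cor}

\section{Classification of the weight-free models}

A finite family of affine hyperplanes cuts $\cO$ into open convex \emph{cells}.
We call a continuous function $G$ on $\cO$ \emph{admissible} if, for some such
family, the following three conditions hold.
\begin{itemize}
\item[(G1)] On each cell, $G(x)=x(A)-a$ for some $A\subset S$ and $a\in\R$.
\item[(G2)] If two cells with a common facet carry different expressions
$x(A)-a$ and $x(B)-b$, then on their union
\begin{itemize}
\item[(a)] either $G$ is the maximum of the two expressions, and one of the sets
$A,B$ strictly contains the other;
\item[(b)] or $G$ is the minimum of the two expressions, and $a=b$.
\end{itemize}
\item[(G3)] For every $Q\in\cO$, we have $G(\lambda Q)=0$ for small $\lambda$
and $G(\lambda Q)=\lambda Q(S)-1$ for large $\lambda$.
\end{itemize}
The facet in (G2) lies in the hyperplane $x(A)-x(B)=a-b$. This hyperplane
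contains the origin in case (b). It does not in case (a), since $x(A)\ne x(B)$
on $\cO$ for strictly nested sets.

\begin{theo}\label{class}
The map $\cP\mapsto G_\cP$ is a bijection from the weight-free models onto the
admissible functions. Its inverse is $G\mapsto\{P\in\Delta:G(P)=0\}$.
\end{theo}

\begin{proof}
\emph{The excess function of a weight-free model is admissible.} Write
$G=G_\cP$. Property (G3) follows from (\ref{univ}). Section \ref{sec2} applies
with $\varphi=\varphi_1$ and $\psi=\varphi_{1/2}$, and $\Gamma(Q)$ is the set of
universal elements at $Q$.

Call \emph{chambers} the cells cut out by the hyperplanes $x(A)=x(B)$, $A\ne B$.
If $Q$ lies in a chamber, distinct sets have distinct $Q$-masses, so two vectors
equivalent at $Q$ are equal. Thus $\Gamma(Q)$ is a single point $P(Q)$, which
depends continuously on $Q$ in the chamber.

Let $f$ be convex and $C^2$, and let $Q_t=Q_0+tv$ be a segment in a chamber. The
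function $d(t)=\ip{f'(Q_t/P(Q_t))}{v}$ is continuous. By (\ref{expy}), its
derivative along a chart is
\[
\sum_{B\in\pi}f''\!\left(\frac{Q_t(B)}{P(B)}\right)\frac{v(B)^2}{P(B)}\ge0,
\qquad P=P(Q_t).
\]
So $d$ is nondecreasing by Lemma \ref{dini}. The same lemma and (\ref{expD})
show that $D_f(Q_t,P(Q_t))-\int_0^td$ is constant. Hence $D_f(Q,P(Q))$ is convex
on the chamber. Letting $f(u)$ tend to $(u-1)_+$, we find that $G$ is convex on
each chamber.

On each ray of a chamber, all but finitely many points $x$ satisfy
$x_j\ne p_j(x)$ for all $j$, since $P(\cdot)$ is constant on rays. Near such a
point $G_{P(x)}$ is affine, with gradient $1_A$ for some $A$. It lies above $G$
and equals $G$ at $x$. By convexity, it coincides with $G$ near $x$ and is a
supporting function of $G$ on the chamber. A convex function has at most one
supporting affine function with a given gradient. Since these points $x$ are
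dense, on each chamber
\begin{equation}\label{max}
G(x)=\max_{A\in\mathcal A}\,\{x(A)-a_A\},
\end{equation}
where the family $\mathcal A$ and the constants $a_A$ depend on the chamber.
This gives (G1).

For (G2), take $Q$ in the relative interior of the common facet, and take $P$
universal at $Q$. If $a\ne b$, the ray of $Q$ crosses the facet. Along this ray
$G=G_P$ is convex, so $G$ is the maximum of the two expressions. At points
$\lambda Q$ of the two cells where $G_P$ is differentiable, the function
$G_P-G\ge0$ vanishes, so the two gradients agree. Therefore $A$ and $B$ are both
of the form $\{j:\lambda q_j>p_j\}$, and they are nested. If $a=b$, a piece of
the ray lies in the facet. Choose on it a point near which $G_P$ is affine. An
affine function cannot touch from above the maximum of two distinct affine
functions at a point where these are equal. So $G$ is their minimum.

\medskip
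\emph{An admissible function is the excess function of a weight-free model.}
Let $G$ be admissible and put $\cP=\{P\in\Delta:G(P)=0\}$, which is closed in
$\Delta$. The gradients of $G$ lie in $\{0,1\}^k$, so
\begin{equation}\label{lip}
G(x)\le G(P)+\sum_j(x_j-p_j)_+=G_P(x)\qquad(P\in\cP,\ x\in\cO).
\end{equation}
Choose a finite family $\cH$ of hyperplanes through the origin, with two
properties. It contains a parallel to each hyperplane defining the cells, and
its union contains the intersection of any two of those hyperplanes. Call $Q$
\emph{generic} if it lies on no member of $\cH$.

A generic ray passes from cell to cell through facets, and it meets no fold of
type (b). By (G2) and (G3), it meets expressions $x(A_l)-a_l$, $0\le l\le r$,
with
\[
\emptyset=A_0\subsetneq\dots\subsetneq A_r=S,\qquad a_0=0,\quad a_r=1 .
\]
Put $B_l=A_l\setminus A_{l-1}$. The change from $A_{l-1}$ to $A_l$ occurs at
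$\lambda_l=(a_l-a_{l-1})/Q(B_l)>0$. Define $P(Q)\in\Delta$ by
\begin{equation}\label{defP}
p_j(Q)=\lambda_lq_j=(a_l-a_{l-1})\frac{q_j}{Q(B_l)},\qquad j\in B_l .
\end{equation}
Then $P(\cdot)$ is constant on rays, and
\begin{equation}\label{ray}
G(\lambda Q)=G_{P(Q)}(\lambda Q),\qquad
\partial_jG(\lambda Q)=1_{\{\lambda q_j>p_j(Q)\}} ,
\end{equation}
the second identity holding for all but finitely many $\lambda$. It remains to
show that $P(Q)\in\cP$. We first prove that
\begin{equation}\label{mono}
\ip{\log P(Q')-\log P(Q)}{Q'-Q}\ge0\qquad\text{for generic }Q,Q'.
\end{equation}

In a cone cut out by $\cH$, all rays visit the same cells in the same order, so
the $A_l$ and $a_l$ are constant. Put $v=Q'-Q$. By (\ref{defP}), the derivative
of $\ip{\log P(x)}{v}$ in the direction $v$ is then
\[
\sum_j\frac{v_j^2}{x_j}-\sum_l\frac{v(B_l)^2}{x(B_l)},
\]
which is nonnegative by the Cauchy-Schwarz inequality.

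By continuity at generic points, we may assume that the segment from $Q$ to $Q'$
crosses the members of $\cH$ one at a time. Let $x$ be a crossing point, on
$H\in\cH$, and let $x^\pm=x\pm\varepsilon v$. By (\ref{ray}),
\[
\Big\langle\log\frac{P(x^+)}{x^+}-\log\frac{P(x^-)}{x^-},\,v\Big\rangle
=\int_0^\infty\ip{\nabla G(\lambda x^-)-\nabla G(\lambda x^+)}{v}\,
\frac{d\lambda}\lambda .
\]
As $\varepsilon\to0$, the integrands are bounded and vanish outside a fixed
compact subset of $(0,\infty)$. For all but finitely many $\lambda$, the point
$\lambda x$ lies in a cell or in the relative interior of a facet contained in
$H$. A fold in $H$ is of type (b), hence concave. The limit of the integrand is
thus nonnegative, and so is the jump of $\ip{\log P(\cdot)}{v}$ at $x$. This
proves (\ref{mono}).

Replace $Q'$ by $sQ'$ in (\ref{mono}), divide by $s$, and let $s\to\infty$. We
obtain $\ip{\log P(Q')}{Q'}\ge\ip{\log P(Q)}{Q'}$, that is,
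\[
D_{\varphi_1}(Q',P(Q'))\le D_{\varphi_1}(Q',P(Q)).
\]
Let $Q'$ tend to $P(Q)$ through generic points of $\Delta$. The right side tends
to $0$, so $Q'-P(Q')\to0$ by Pinsker's inequality. Therefore
\[
G(P(Q))=\lim G(Q')=\lim G_{P(Q')}(Q')=0,
\]
and $P(Q)\in\cP$. By (\ref{lip}) and (\ref{ray}), $G=G_\cP$ on generic rays,
hence everywhere, and $P(Q)$ is universal at each generic $Q$. Thus (A) holds
for $\varphi_1$ and $\varphi_{1/2}$, and $\cP$ is weight-free by Theorem
\ref{two}.

Since a model is the zero set of its excess function in $\Delta$, the two maps
are inverse to each other.
\end{proof}

Formula (\ref{defP}) gives the estimate for generic data. Formula (\ref{max})
describes the model in the closure of each chamber, and yields the following.

\begin{cor}
A weight-free model is the intersection of $\Delta$ with a finite union of
polytopes, whose number is bounded in terms of $k$. Each polytope is defined in
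the closed simplex by inequalities of the forms $P(A)\le a$ and $P(A)\le P(B)$.
\end{cor}

\begin{rem}\rm
Let $\mathcal F$ be any nonempty family of nonempty proper subsets of $S$, and
let $0<a<1$. The function
\[
G(x)=\max\Big\{0,\ \min_{A\in\mathcal F}x(A)-a,\ x(S)-1\Big\}
\]
is admissible. So the model $\{P:P(A)\le a\text{ for some }A\in\mathcal F\}$ is
weight-free, whatever the combinatorics of $\mathcal F$. Taking the sets with
$k-3$ elements and $a=0.1$ gives the example of Section 1.
\end{rem}

\section{Weighted sampling in exponential families and in finite models}

\subsection{Exponential families}

\begin{proposition}\label{exp}
A weight-free model which is a connected $C^2$ submanifold of $\Delta$, without
boundary, has the form $\{P\in\Delta:P(B)=a_B\text{ for all }B\in\pi\}$ for some
partition $\pi$. In particular, a full exponential family on $S$ is weight-free
only if it is a single point or the whole of $\Delta$.
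\end{proposition}

\begin{proof}
Here $N(P)$ is the normal space of the manifold in $\R^k$. It varies
continuously, and by Lemma \ref{algebra} it takes finitely many values. So
$\pi(P)=\pi$ is constant, and the masses $P(B)$, $B\in\pi$, are constant on
$\cP$. Being of the same dimension, $\cP$ is open in the stated convex set. It
is also closed, so the two sets are equal.

Suppose that $\pi$ has at least two blocks, and that some block $B$ has at least
two points. Take distinct $P,P'\in\cP$ which agree outside $B$. The
normalization of $\sqrt{PP'}$ gives $B$ a mass smaller than $a_B$, so it is not
in $\cP$. A full exponential family, however, is stable under this operation.
\end{proof}

Remark 6 of \cite{B21} transfers the result of \cite{B14} on dual estimators to
the estimators considered here, and concludes that they all coincide in
exponential families on a finite set. Theorem \ref{two} and Proposition
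\ref{exp} show that, for full families, this holds only in the two extreme
cases.

\subsection{Finite models}

For a submodular function $\kappa$ on the subsets of $S$, with
$\kappa(\emptyset)=0$, the base polytope is
$\{x:x(A)\le\kappa(A)\text{ for all }A,\ x(S)=\kappa(S)\}$. Its vertices are the
vectors which agree with $\kappa$ on all initial segments of some ordering of
$S$, and each of its edges is parallel to some $e_i-e_j$; see \cite{F05}. The
next lemma is essentially the converse part of \cite{HS}. We include the short
proof.

\begin{lem}\label{hull}
The closed convex hull of a weight-free model is a base polytope.
\end{lem}

\begin{proof}
Put $\kappa(A)=\sup_{P\in\cP}P(A)$. Order $S$ arbitrarily, say as $1,\dots,k$,
and take $q_j=\varepsilon^{2j}$. For $\lambda=\varepsilon^{-2l-1}$ we have,
uniformly in $P$,
\[
\lambda Q(S)-G_P(\lambda Q)=\sum_j\min(\lambda q_j,p_j)
=P(\{1,\dots,l\})+O(\varepsilon).
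\]
By (\ref{univ}), a limit point $P^*$ of universal elements, as
$\varepsilon\to0$, agrees with $\kappa$ on every initial segment. Choosing an
ordering in which $A\cap B$ and $A\cup B$ are initial segments gives
\[
\kappa(A\cap B)+\kappa(A\cup B)=P^*(A)+P^*(B)\le\kappa(A)+\kappa(B).
\]
So $\kappa$ is submodular. Its base polytope contains $\cP$, and all its
vertices lie in the closure of $\cP$.
\end{proof}

By the theorem of Gelfand and Serganova (see \cite{BGW}), a \emph{flag matroid}
can be defined as a set of coordinate permutations of one vector, such that each
edge of its convex hull is parallel to some $e_i-e_j$. We use this as the
definition.

\begin{theo}\label{finite}
A finite model is weight-free if and only if it is a flag matroid.
\end{theo}

\begin{proof}
Let $\cP$ be finite and weight-free. Let $R_P$ be the set of those $Q\in\cO$ for
which $P$ maximizes $\ip{Q}{\log P}$ over $\cP$. These polyhedral cones cover
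$\cO$, and $P$ is an interior point of $R_P$. So any two of them are joined by a
chain of cones with common facets.

Suppose that $R_P$ and $R_{P'}$ have a common facet. At each point $Q$ of it,
$P$ and $P'$ are both universal, hence equivalent. Choose $j$ with
$p_j\ne p_j'$. For each such $Q$ there is $i\neq j$ with $q_j/p_j=q_i/p_i'$.
Finitely many hyperplanes can cover the facet only if one of them contains it.
So, for one fixed $i$, this equation defines the hyperplane
$\ip{Q}{\log P-\log P'}=0$. It follows that $P$ and $P'$ differ only at $i$ and
$j$. Equivalence now reads
\[
q_j(\delta_{y_j}-\delta_{y_j'})=q_i(\delta_{y_i'}-\delta_{y_i}).
\]
Hence $q_i=q_j$, $y_j=y_i'$ and $y_j'=y_i$, so $P'$ is obtained from $P$ by
exchanging two coordinates. All elements of $\cP$ are therefore permutations of
one vector. Lemma \ref{hull} gives the condition on the edges.

The converse is a form of Gale's maximality property \cite{Gale}. The points of
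a flag matroid lie on a sphere, so they are the vertices of its convex hull, and
each edge exchanges two coordinates. Let $Q$ have distinct coordinates. Then
$\ip{Q}{\cdot}$ is constant on no edge. So it has a unique maximizing vertex,
which is reached from any other vertex by an increasing path of edges. Each step
exchanges two entries $p_i<p_j$ with $q_i>q_j$. For $x=\lambda Q$, convexity
gives
\[
(x_i-p_j)_++(x_j-p_i)_+\le(x_i-p_i)_++(x_j-p_j)_+ .
\]
No step increases $G_P(\lambda Q)$, so the maximizing vertex is universal. The
other $Q$ are obtained as limits.
\end{proof}

For example, let $\mathcal B$ be a family of subsets of $S$ of equal size, and
consider the distributions proportional to $1+\beta1_B$, $B\in\mathcal B$, for a
fixed $\beta>0$. This model is weight-free if and only if $\mathcal B$ is the
set of bases of a matroid, by the description of matroid polytopes through their
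edges \cite{BGW}.

\section{Weights which are not comparable}

Distinct weight laws do not suffice in Theorem \ref{two}.

\begin{proposition}
There is a two-point model on $S=\{1,2\}$ which is not weight-free, and on which
infinitely many regular weights, including the inverse Gaussian, give the same
estimates for every $Q\in\cO$.
\end{proposition}

\begin{proof}
Let $\rho>1$ solve $\rho^3=\rho+1$, so that $\rho^4+1=\rho^3(1+\rho^{-1})$.
Choose $P\in\Delta$ with $p_1(\rho^4-1)=p_2(1-\rho^{-1})$, and put
$P'=(\rho^4p_1,\rho^{-1}p_2)\in\Delta$. This is not a permutation of $P$, so
$\{P,P'\}$ is not weight-free by Theorem \ref{finite}.

Let $\omega$ be a positive continuous function on $(0,\infty)$ with
$\omega(\rho^2x)=\omega(x)$. Put
\[
\Lambda(s)=\int_0^\infty(1-e^{-sx})\,\omega(x)x^{-3/2}\,dx,
\qquad\text{so that}\qquad\Lambda(\rho^2s)=\rho\Lambda(s).
\]
The continuous function $-\Lambda''/\Lambda'$ is divided by $\rho^2$ when $s$ is
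multiplied by $\rho^2$. So it equals $1$ at some $\tau>0$. Multiply $\omega$ by
a constant to get $\Lambda'(\tau)=1$. Then $M(t)=\Lambda(\tau)-\Lambda(\tau-t)$
defines a regular weight $W$, which is infinitely divisible with L\'evy density
$\omega(x)x^{-3/2}e^{-\tau x}$. A constant $\omega$ gives the inverse Gaussian,
and nonproportional functions $\omega$ give distinct laws.

Up to an affine function, $\varphi^W(u)$ equals $U(u)=\sup_{s>0}\{\Lambda(s)-su\}$.
The function $U$ is strictly decreasing and satisfies $U(\rho u)=U(u)/\rho$.
With $y=Q/P$ we obtain
\begin{align*}
\phi^W(Q,P')-\phi^W(Q,P)&=p_1(\rho^8-1)U(y_1)-p_2(1-\rho^{-2})U(y_2)\\
&=p_2(1-\rho^{-2})\big[U(y_1/\rho^3)-U(y_2)\big].
\end{align*}
This has the sign of $\rho^3y_2-y_1$, whatever $\omega$.
\end{proof}

\section{Proof of Lemma \ref{ties}}\label{proof}

We use an elementary covering fact. Let $X\subset\R^k$. Suppose that for each
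$Q\in X$ there are two linearly independent vectors $\nu$ such that
\begin{equation}\label{tangent}
\ip{\nu}{\tilde Q-Q}=o(|\tilde Q-Q|)\qquad\text{as }\tilde Q\to Q\text{ in }X .
\end{equation}
Then $X$ has zero $(k-1)$-dimensional measure. Indeed, for each $Q\in X$ there
are a rational subspace $T$ of dimension $k-2$ and an integer $m$ such that
$|\tilde Q-Q|\le2|\Pi_T(\tilde Q-Q)|$ for all $\tilde Q\in X$ within distance
$1/m$ of $Q$. Here $\Pi_T$ is the orthogonal projection. Sort the points by
$(T,m)$, and cut each class into countably many pieces of diameter less than
$1/m$. Each piece is a Lipschitz image of a subset of $\R^{k-2}$.

\begin{proof}[Proof of Lemma \ref{ties}]
By Lemma \ref{charts} it suffices to fix two charts $E,E'$, with partitions
$\pi,\pi'$, and to consider the set $X$ of those $Q\in E\cap E'$ at which
$P=P_E(Q)$ and $P'=P_{E'}(Q)$ are not equivalent. Put $y=Q/P$, $y'=Q/P'$, and
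\[
\nu_\varphi=\varphi'(y)-\varphi'(y'),\qquad\nu_\psi=\psi'(y)-\psi'(y').
\]
Both vectors are nonzero. On $X$ the two charts give the same value of
$D_\varphi$ and the same value of $D_\psi$. By (\ref{expD}), both vectors
satisfy (\ref{tangent}). The part of $X$ where they are independent is therefore
negligible.

Let $X'$ be the remaining part. Fix $Q\in X'$ and write $\nu_\psi=c\nu_\varphi$.
Put $h=\psi''/\varphi''$ and $\chi=\psi'-c\varphi'$. Then
$\chi(y_j)=\chi(y_j')$ for all $j$. Since $\chi'=(h-c)\varphi''$ and $h$ is
strictly monotone, $\chi$ takes each value at most twice. List the distinct
unordered pairs $\{y_j,y_j'\}$ with $y_j\ne y_j'$ as $\{\alpha_l,\beta_l\}$,
$1\le l\le r$, with $\alpha_l<\beta_l$. They are distinct level sets of $\chi$,
and so they are disjoint.

\medskip
\emph{There are at least three pairs.} Write
\[
\sum_jq_j(\delta_{y_j'}-\delta_{y_j})=\sum_{l=1}^rm_l(\delta_{\beta_l}-\delta_{\alpha_l}),
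\qquad w=\sum_{l=1}^rm_l1_{(\alpha_l,\beta_l)} .
\]
As $P$ and $P'$ are not equivalent, the step function $w$ is not zero almost
everywhere. Since $(f(u)/u)'=f^{\#}(u)/u^2$, we have
\[
D_f(Q,P')-D_f(Q,P)=\int_0^\infty f^{\#}(u)\,w(u)\,u^{-2}\,du .
\]
The left side vanishes for $f=1$, $f=\varphi$ and $f=\psi$. So $w(u)u^{-2}$ is
orthogonal to the functions $1$, $\varphi^{\#}$ and $\psi^{\#}$.

If $r\le2$, then $w$ changes sign at most twice. Now $\varphi^{\#}$ is strictly
increasing, and $\psi^{\#}$ is a strictly convex or strictly concave function of
$\varphi^{\#}$. Hence, given at most two points, some linear combination of
$1,\varphi^{\#},\psi^{\#}$ changes sign at these points and vanishes nowhere
else. Choosing the points at the sign changes of $w$ contradicts the
orthogonality. Thus $r\ge3$.

\medskip
\emph{Three pairs give a second normal vector.} Let the indices $j_1,j_2,j_3$
realize three different pairs. The sets
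$S_l=\{j:\chi(y_j)=\chi(y_{j_l})\}$, $l=1,2,3$, are disjoint. For $s\ne t$ put
\[
\sigma(s,t)=\frac{\psi'(t)-\psi'(s)}{\varphi'(t)-\varphi'(s)} .
\]
This is the mean of $h$ between $s$ and $t$ with weight $\varphi''$. For $s<t$,
\[
\partial_1\sigma=\frac{\varphi''(s)(\sigma-h(s))}{\varphi'(t)-\varphi'(s)},\qquad
\partial_2\sigma=\frac{\varphi''(t)(h(t)-\sigma)}{\varphi'(t)-\varphi'(s)} .
\]
So the two partial derivatives are nonzero and of the same sign. By symmetry the
same holds for $s>t$.

At every $\tilde Q\in X'$ close to $Q$, the proportionality of the two vectors
$\nu_\psi$ and $\nu_\varphi$ gives
\[
\sigma(\tilde y_{j_1},\tilde y_{j_1}')=\sigma(\tilde y_{j_2},\tilde y_{j_2}').
\]
Expand both sides by (\ref{expy}). We find that $\mu_1-\mu_2$ satisfies
(\ref{tangent}) on $X'$, where
\[
\mu_l=\partial_1\sigma(y_{j_l},y_{j_l}')\frac{1_{B_l}}{P(B_l)}
+\partial_2\sigma(y_{j_l},y_{j_l}')\frac{1_{B_l'}}{P'(B_l')} ,
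\]
and $B_l\in\pi$, $B_l'\in\pi'$ are the blocks containing $j_l$.

Each $\mu_l$ is nonzero. It is supported in $S_l$, because $y$ is constant on
$B_l$, $y'$ is constant on $B_l'$, and $\chi(y)=\chi(y')$. Hence $\mu_1-\mu_2$
is nonzero and vanishes at $j_3$, whereas $\nu_\varphi$ does not vanish at
$j_3$. These two vectors are independent, and the covering fact applies to $X'$.
\end{proof}

\begin{rem}\rm
Strict monotonicity of $\psi''/\varphi''$ is used only in this section. Lemmas
\ref{algebra} and \ref{charts} require only that the ratio be nonconstant. The
example of Section 5 is a tie between two distributions which are not
equivalent, along a whole ray of $\cO$.
\end{rem}

\end{document}
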